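\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}

\newtheorem{coro}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{\LARGE \bf On necessary and sufficient conditions for mixed monotone decompositions from boundedly many local samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard closed-form decomposition functions for mixed monotone maps require a one-sided Lipschitz bound in each variable. In this paper, we allow arbitrary quasi-concave lower and upper bounds on the increments along each coordinate. We consider deterministic rules that sample the function a bounded number of times, inside the box spanned by the two arguments. We show that such a rule exists for the class of all functions obeying the bounds if and only if, in each coordinate, one of the bounds is Lipschitz or an explicit series converges. One sample is then enough. For equal bounds, the criterion is Dini's condition. We also treat continuous functions of $n$ variables with coordinatewise H\"older smoothness $s>0$ and a known constant. From $N\geq(4\lceil s\rceil+4)^n$ samples we construct a continuous decomposition function within $O((wN^{-1/n})^s)$ of the tight one on boxes of width $w$. This order is optimal on cubes. Throughout, only function evaluations are counted.
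\end{abstract}

\section{Introduction}

A function is mixed monotone when it is the diagonal of a function of two arguments that increases in the first and decreases in the second. Two values of this decomposition function enclose the image of a box. This makes the property useful in stability analysis \cite{smith} and in the computation of reachable sets and finite abstractions \cite{coogan}.

For such computations, the decomposition function must be one that can be evaluated. Coogan and Arcak \cite{coogan} gave a formula for sign-stable Jacobians. Yang, Mickelin and Ozay \cite[Theorem 2]{ymo} showed that a one-sided bound on each partial derivative is enough. Their formula adds a linear offset to one value of the function. Khajenejad and Yong \cite{ky} extended it to nonsmooth, either-sided Lipschitz functions, optimized it within a family of remainder forms, and proved that the error tends to zero at least linearly with the width of the box. Polynomials are treated in \cite{tahir}. Existence alone needs much less: every locally bounded function has a tight decomposition function \cite{yo}, and there is a continuous-time counterpart for Lipschitz vector fields \cite{adc}. Evaluating these, however, requires global optimization.

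These results leave open how far the hypothesis of \cite{ymo} can be weakened while keeping a formula with boundedly many function values, and how accurate such a formula can be. We study both questions for deterministic \emph{local} rules, which sample only in the box spanned by their arguments, as the formulas of \cite{coogan,ymo,ky} do. The paper makes three contributions.

First, we replace derivative bounds by quasi-concave bounds on increments and give a condition under which one sample yields a decomposition function. On boxes, this contains \cite[Theorem 2]{ymo}. It also covers every H\"older function, including nowhere differentiable ones, which satisfy neither a one-sided Lipschitz bound nor the bounded variation condition of \cite{ymo}.

Second, we prove that the condition is necessary. If it fails, no local rule with a bounded number of samples works for the whole class, even if the samples are chosen adaptively and combined nonlinearly.

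Third, for H\"older classes of any order $s$ with a known constant and a large enough sample budget, we construct continuous decomposition functions that approach the tight one at order $s$. The dependence on the budget is optimal on cubes.

\section{Preliminaries}

Throughout, $X=X_1\times\dots\times X_n$ is a product of nondegenerate, possibly unbounded intervals, ordered element-wise. For $\vx,\vy\in X$, let $\langle\vx,\vy\rangle$ be the compact box with opposite corners $\vx$ and $\vy$. The length of an interval $I$ is $|I|$. Vector-valued maps are decomposed one component at a time, so we consider $f:X\to\R$.

\begin{defn} (Decomposition Function \cite{ymo})
A function $g:X\times X\to\R$ is a \emph{decomposition function} of $f$ if $g(\vx,\vx)=f(\vx)$ and $g(\vx,\vy)$ is nondecreasing in $\vx$ and nonincreasing in $\vy$.
\end{defn}

It follows that
\begin{equation}\label{eq:encl}
g(\vy,\vx)\leq f(\vz)\leq g(\vx,\vy)\quad\text{for }\vy\leq\vz\leq\vx.
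\end{equation}
For a bounded function $U$ on $\langle\vx,\vy\rangle$, put
\[
T_{\vx,\vy}U=\operatorname{opt}_{z_1}\cdots\operatorname{opt}_{z_n}U(\vz),
\]
where $\operatorname{opt}_{z_j}$ is the supremum over $[y_j,x_j]$ if $x_j\geq y_j$, and the infimum over $[x_j,y_j]$ otherwise. The \emph{tight decomposition function} of Yang and Ozay \cite{yo} is $g_f^*(\vx,\vy)=T_{\vx,\vy}f$. It gives the best possible bounds in \eqref{eq:encl}.

\begin{defn} (Local Rule)
Let $N\geq1$. A \emph{local $N$-point rule} on a class of functions assigns a decomposition function $g_f$ to every $f$ in the class. The value $g_f(\vx,\vy)$ must be the output of a deterministic procedure that accesses $f$ only through its values at $N$ or fewer points of $\langle\vx,\vy\rangle$. Each point may depend on $\vx$, $\vy$ and the earlier values.
\end{defn}

In particular, changing $f$ within the class, away from the sampled points, does not change $g_f(\vx,\vy)$. We write $g_0$ for the decomposition function assigned to $f\equiv0$.

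\begin{defn} (Gauge)
A \emph{gauge} is a quasi-concave function $a:(0,\infty)\to[0,\infty]$, meaning that $a(t)$ is nondecreasing and $a(t)/t$ is nonincreasing. Given gauges $a_j,b_j$ for $j=1,\dots,n$, let $\F$ be the class of all $f:X\to\R$ such that
\begin{equation}\label{eq:class}
-a_j(t)\leq f(\vx+t\mathbf{e}_j)-f(\vx)\leq b_j(t)
\end{equation}
whenever $t>0$ and $\vx,\vx+t\mathbf{e}_j\in X$. Here $\mathbf{e}_j$ is the $j$th unit vector.
\end{defn}

In one variable, bounds of this kind are studied under the name of approximate monotonicity \cite{gp}. A gauge is identically $0$, identically $\infty$, or positive, finite and continuous. Minima and maxima of two gauges are gauges, and every gauge satisfies
\begin{equation}\label{eq:gauge}
a(d)\min\{1,t/d\}\leq a(t)\quad\text{for }d,t>0.
\end{equation}

For a pair $(a,b)$ of gauges, write $m=\min\{a,b\}$ and $M=\max\{a,b\}$. The pair is of \emph{Lipschitz type} if $m(t)/t$ is bounded. Since $a(t)/t$ and $b(t)/t$ are monotone, this means that for some $L$, either $a(t)\leq Lt$ for all $t$ or $b(t)\leq Lt$ for all $t$. The pair is \emph{rough} if it is not of Lipschitz type and both gauges are finite.

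For a rough pair, the function $d\mapsto16dM(d)/m(d)$ is continuous, is at least $16d$, and tends to $0$ with $d$. Starting from any $h_0>0$, we can therefore define $h_{k+1}$ as the largest solution of
\begin{equation}\label{eq:scales}
h_k=16\,h_{k+1}\,\frac{M(h_{k+1})}{m(h_{k+1})}.
\end{equation}
Then $0<h_{k+1}\leq h_k/16$. Put
\[
S_k=\sum_{l>k}M(h_l).
\]

\begin{defn} (Admissible Pair)
A pair of gauges is \emph{admissible} if it is of Lipschitz type, or if it is rough and $S_0<\infty$.
\end{defn}

We fix one $h_0$ for each rough pair, and write $h_{j,k}$ and $S_{j,k}$ for the quantities belonging to $(a_j,b_j)$. Theorems \ref{thm:suff} and \ref{thm:nec} hold for every such choice. Hence they also show that admissibility does not depend on $h_0$.

\section{Main Results}

We begin by showing that $\F$ has a local rule exactly when all its pairs are admissible. We then turn to the accuracy that local rules can reach on H\"older classes.

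\subsection{A Sufficient Condition in Terms of Increments}

The formula of \cite{ymo} samples $f$ at a corner of the box, and the offset pays for every movement of that corner. Without a Lipschitz bound this cost is infinite. We instead keep the sample on a fixed grid, and refine the grid only at the scales \eqref{eq:scales}.

\begin{thm}\label{thm:suff}
If every pair $(a_j,b_j)$ is admissible, then $\F$ has a local one-point rule of the form
\begin{equation}\label{eq:form}
g_f(\vx,\vy)=f(\vz)+\sum_{j=1}^n\rho_j(x_j,y_j),\quad z_j=\zeta_j(x_j,y_j),
\end{equation}
where $\zeta_j$ and $\rho_j$ do not depend on $f$. If pair $j$ is rough and $|x_j-y_j|\leq h_{j,k}$, then $|\rho_j(x_j,y_j)|\leq17S_{j,k}$.
\end{thm}

\begin{proof}
Fix $j$ and drop it from the notation. Let $u$ be any function of one variable obeying \eqref{eq:class}. It is enough to find $\zeta(x,y)$ between $x$ and $y$, and $\rho$ with $\rho(x,x)=0$, both independent of $u$, such that $u(\zeta(x,y))+\rho(x,y)$ is nondecreasing in $x$ and nonincreasing in $y$. Indeed, changing $x_j$ or $y_j$ in \eqref{eq:form} affects only $z_j$ and $\rho_j$.

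For a pair of Lipschitz type we follow \cite{ymo}. Take $\rho=L(x-y)$, with $\zeta=x$ if $a(t)\leq Lt$ for all $t$, and $\zeta=y$ otherwise.

Now let the pair be rough. The \emph{level} of a nondegenerate compact interval $I$ is the least $k\geq0$ with $|I|>h_{k+1}$. For this $k$, put $d=h_{k+1}$ and let $\nu(I)\geq1$ be the number of points of $I\cap d\mathbb{Z}$. Define
\begin{align*}
z(I)&=\begin{cases}\max(I\cap d\mathbb{Z})&\text{if }a(d)\leq b(d),\\ \min(I\cap d\mathbb{Z})&\text{otherwise,}\end{cases}\\
R(I)&=(\nu(I)-1)m(d)+M(d)+17S_{k+1}.
\end{align*}
For a single point, put $z(\{t\})=t$ and $R(\{t\})=0$.

If $I$ has level $k$ and $|I|\leq h_k$, then \eqref{eq:scales} gives $(\nu(I)-1)m(d)\leq h_km(d)/d=16M(d)$, so $R(I)\leq17S_k$. Since $S_k$ is nonincreasing, we obtain for every $I$ and $k$
\begin{equation}\label{eq:Rbound}
|I|\leq h_k\ \Rightarrow\ R(I)\leq17S_k.
\end{equation}

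We claim that
\begin{equation}\label{eq:iso}
I\subseteq J\ \Rightarrow\ u(z(I))+R(I)\leq u(z(J))+R(J).
\end{equation}
This is trivial if $J$ is a point. Let $J$ have level $k$, let $d=h_{k+1}$, and assume $a(d)\leq b(d)$. The other case is its mirror image. A step to the left of length at most $d$ raises $u$ by at most $m(d)$, and such a step to the right raises it by at most $M(d)$. There are two cases.

\begin{enumerate}
\item[1.] $I$ has level $k$. Then $z(I)=z(J)-pd$ for an integer $p$ with $0\leq p\leq\nu(J)-\nu(I)$. Hence
\[
u(z(I))-u(z(J))\leq p\,m(d)\leq R(J)-R(I).
\]
\item[2.] $|I|\leq h_{k+1}$. Every point of $J$ is reached from $z(J)$ by one step to the right or by at most $\nu(J)$ steps to the left, each of length at most $d$. Hence
\begin{align*}
u(z(I))-u(z(J))&\leq(\nu(J)-1)m(d)+M(d)\\
&=R(J)-17S_{k+1},
\end{align*}
which is at most $R(J)-R(I)$ by \eqref{eq:Rbound}.
\end{enumerate}

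This proves \eqref{eq:iso}. The function $-u$ obeys the bounds of the pair $(b,a)$, which has the same scales and the same $R$. The construction for that pair gives points $z'(I)\in I$ such that $u(z'(I))-R(I)$ does not increase as $I$ grows. Set
\[
(\zeta,\rho)=\begin{cases}\big(z([y,x]),\,R([y,x])\big)&\text{if }x\geq y,\\ \big(z'([x,y]),\,-R([x,y])\big)&\text{if }x\leq y.\end{cases}
\]
The required monotonicity holds in each of the two regions. The definitions agree at $x=y$, so it holds everywhere. The bound on $\rho$ is \eqref{eq:Rbound}.
\end{proof}

A bound $\partial f/\partial x_j\geq-L$ with $L\geq0$ corresponds to the pair $(Lt,\infty)$, and $\partial f/\partial x_j\leq L$ corresponds to $(\infty,Lt)$. So the hypothesis of \cite[Theorem 2]{ymo} on a box gives pairs of Lipschitz type. The next two examples show what is gained.

\begin{Example}
Let $a=b=\omega$. In the rough case $h_k=16^{-k}h_0$. Thus the pair is admissible exactly when Dini's condition holds:
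\[
\int_0^1\frac{\omega(t)}{t}\,\mathrm{d}t<\infty.
\]
For $\omega(t)=Lt^\alpha$ with $0<\alpha<1$, and $|x-y|\leq h_0$, we get
\[
|\rho(x,y)|\leq\frac{17L}{1-16^{-\alpha}}|x-y|^\alpha.
\]
This applies to the Weierstrass function $\sum_{k\geq0}2^{-k\alpha}\cos(2^kx)$, which has unbounded variation on every interval.
\end{Example}

\begin{Example}
A better bound on one side compensates for a worse bound on the other. Let $a(t)=\sqrt t$, and let $b$ be a finite gauge with $b(t)\geq t^{1/4}$ near $0$. For large $k$, Eq.~\eqref{eq:scales} reads $h_k=16\sqrt{h_{k+1}}\,b(h_{k+1})$, so $h_{k+1}^{3/4}\leq h_k\leq h_{k+1}^{1/3}$. The increments of $\log\log(1/h_k)$ then lie between $\log(4/3)$ and $\log3$. By comparison with an integral, the pair is admissible exactly when
\[
\int_0^{1/e}\frac{b(t)}{t\log(1/t)}\,\mathrm{d}t<\infty.
\]
Thus $b(t)=1/\log(1/t)$ near $0$ is allowed, although it violates Dini's condition. The gauge $b\equiv1$ is not allowed.
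\end{Example}

For rough pairs the map $\zeta$ is discontinuous, and this cannot be avoided in the form \eqref{eq:form}. To see this, let $I\subseteq J$ with $e=|z(I)-z(J)|>0$. Test \eqref{eq:iso} on the function that equals $m(e)$ at $z(I)$ and $0$ at $z(J)$, is linear between these points, and is constant beyond them. This gives $R(J)-R(I)\geq m(e)$. If $z$ were continuous, we could grow $\{t\}$ into $J$, for some $t\in J$ with $t\neq z(J)$, in steps with $e\leq\epsilon$. Summing would give $R(J)-R(\{t\})\geq|z(J)-t|\,m(\epsilon)/\epsilon$, which is unbounded as $\epsilon\to0$. Continuous decomposition functions for H\"older classes, using more samples, are given in Section \ref{sec:smooth}.

\subsection{Necessity of the Condition}

For rules of the form \eqref{eq:form}, the offset is a budget for moving one point through nested intervals. This resembles memoryless chasing of nested convex bodies \cite{bubeck}, here with an asymmetric, nonlinear cost. A general rule can use several points and react to the values it sees. The next result shows that this does not enlarge the range of gauges that can be handled.

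\begin{thm}\label{thm:nec}
If $\F$ has a local $N$-point rule for some $N$, then every pair $(a_j,b_j)$ is admissible. If moreover $N=1$, all pairs are rough, and $x_j-y_j=h_{j,k_j}$ for every $j$, then
\begin{equation}\label{eq:lower}
g_0(\vx,\vy)\geq\frac14\sum_{j=1}^nS_{j,k_j}.
\end{equation}
\end{thm}

\begin{proof}
For $\vy\leq\vx$ and $B=\langle\vx,\vy\rangle$, write $G(B,f)=g_f(\vx,\vy)$. Shrinking $B$ does not increase $G$, and $G(B,v)\geq v$ for a constant function $v$. We will raise the function where the rule does not look, and then shrink the box until the function is constant on it again. Put $K=2N-1$.

\emph{Claim.} Suppose that pair $j$ is rough and that the $j$th side of $B$ has length $h_k$. For every constant $v$ there are a box $B'\subseteq B$ and a constant $v'$ with
\begin{equation}\label{eq:round}
G(B',v')\leq G(B,v),\quad v'\geq v+\frac{M(h_{k+K})}{2N+2}.
\end{equation}
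The box $B'$ differs from $B$ only in its $j$th side, which has length $h_{k+K}$.

\emph{Step 1: choice of scales.}
We vary only the $j$th side $I=[y,x]$ and use only functions $u$ of the $j$th variable. A function that obeys \eqref{eq:class} on $I$ extends by constants to a member of $\F$. By locality the output does not depend on the extension, so we denote it by $G(I,u)$.

Among the $K$ indices $l=k,\dots,k+K-1$, at least $N$ satisfy $a(h_{l+1})\leq b(h_{l+1})$, or at least $N$ satisfy the reverse inequality. Reflection of the line exchanges $a$ and $b$, so we may assume the former. Choose such indices $l_1<\dots<l_N$ and set
\begin{gather*}
H_i=h_{l_i},\qquad d_i=h_{l_i+1},\\
p_i=\left\lfloor\frac{b(d_i)}{a(d_i)}\right\rfloor\geq1,\qquad\eta_i=\frac{a(d_i)}{N+1}.
\end{gather*}
Then $H_{i+1}\leq d_i$ for $i<N$. Also, using \eqref{eq:scales},
\begin{equation}\label{eq:par}
16p_id_i\leq H_i,\qquad\frac{b(d_i)}{2N+2}\leq p_i\eta_i\leq\frac{b(d_i)}{N+1}.
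\end{equation}

A \emph{ramp of type $i$} is a function that rises linearly from $0$ to $\eta_i$ across an interval of length $H_i/2$ and is constant on either side. By \eqref{eq:gauge} and \eqref{eq:par}, a sum of at most $p_i$ such ramps increases over a distance $t$ by at most
\begin{equation}\label{eq:ramps}
p_i\eta_i\min\{1,t/d_i\}\leq\frac{b(t)}{N+1}.
\end{equation}

\emph{Step 2: the moves.}
We maintain an interval $[y,x]$ and a list containing $c_i$ ramps of type $i$, for $i=1,\dots,N$. On $[y,x]$, the function $u$ equals $v$ plus the sum of the listed ramps. Initially the interval is the $j$th side of $B$ and the list is empty.

As long as $c_i<p_i$ for all $i$, run the rule on $([y,x],u)$. The $N+1$ sets
\begin{align*}
Z_i&=(x-H_i,\,x-2d_i),\quad i=1,\dots,N,\\
Z_{N+1}&=(x-2d_N,\,x]
\end{align*}
are pairwise disjoint, so one of them contains no sample. If $Z_{N+1}$ contains none, stop. Otherwise choose an unsampled $Z_i$ and make the following \emph{move of type $i$}.

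\begin{enumerate}
\item[1.] Add to $u$ the continuous trapezoid that vanishes outside $Z_i$, equals $\eta_i$ on $[x-H_i/2,\,x-3d_i]$, and is linear on the two remaining pieces.
\item[2.] Replace $x$ by $x-3d_i$.
\end{enumerate}

The trapezoid is a ramp of type $i$ followed by one descent of height $\eta_i$ and width $d_i$. After it is added, upward increments are at most $b(t)$ by \eqref{eq:ramps}, and downward increments are at most $\eta_i\min\{1,t/d_i\}\leq a(t)$. The function therefore stays in the class. It is unchanged at the samples, so $G$ is unchanged. The second operation does not increase $G$.

On the shortened interval, the trapezoid coincides with a ramp of type $i$, which we add to the list. Every listed ramp of type $l>i$ vanishes to the left of $x-H_l\geq x-d_i$, where $x$ is the endpoint before the move. It thus vanishes on the shortened interval, and we delete it. So the move raises $c_i$ by one and resets $c_l$ to zero for $l>i$. If now $c_i=p_i$, stop.

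\emph{Step 3: the total displacement.}
We show, by downward induction on $i$, that any run of consecutive moves of types at least $i$ lowers $x$ by at most $H_i/4$. The counter $c_i$ is not reset during such a run, so the run has at most $p_i$ moves of type $i$. These separate at most $p_i+1$ runs of types at least $i+1$. Each of those lowers $x$ by at most $H_{i+1}/4\leq d_i/4$, and there are none if $i=N$. By \eqref{eq:par}, the total is at most
\[
3p_id_i+(p_i+1)d_i/4\leq4p_id_i\leq H_i/4.
\]

Taking $i=1$ shows that the process stops, since each move lowers $x$ by at least $3d_N$. It also shows that the interval always has length at least $3H_1/4>2d_N$.

Consider a listed ramp of type $i$, created when the endpoint was $x_0$. That move and all later ones have type at least $i$, so $x_0\leq x+H_i/4$. The ramp reaches its full height at $x_0-H_i/2\leq x-4d_N$. Consequently,
\[
u=v+\sum_{i=1}^Nc_i\eta_i\quad\text{on }[x-d_N,x].
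\]

\emph{Step 4: the gain.}
If the process stopped with $c_i=p_i$, this constant is at least $v+b(d_N)/(2N+2)$, by \eqref{eq:par}.

Otherwise $Z_{N+1}$ is unsampled. Add to $u$ the function that rises linearly from $0$ at $x-2d_N$ to $b(d_N)/(N+1)$ at $x-d_N$ and is constant on either side. Its increments lie in $[0,b(t)/(N+1)]$, so by \eqref{eq:ramps} the sum is in the class. It vanishes at the samples, so $G$ is unchanged.

In both cases, the final function equals a constant $v'\geq v+b(d_N)/(2N+2)$ on $[x-d_N,x]$. We have $d_N\geq h_{k+K}$ and $b(d_N)=M(d_N)$. Restricting to $[x-h_{k+K},x]$ proves the claim.

\emph{Step 5: iteration.}
Let pair $j$ be rough. For large $k$ there is a box $B\subseteq X$ whose $j$th side has length $h_k$. Applying \eqref{eq:round} any finite number of times, followed by $G(B',v')\geq v'$, shows that
\[
\sum_{i\geq1}M(h_{k+iK})\leq(2N+2)\,G(B,0)<\infty.
\]
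Since $M(h_l)$ is nonincreasing in $l$, it follows that $S_0<\infty$.

Suppose that pair $j$ is neither rough nor of Lipschitz type, so that $M\equiv\infty$. Replace its gauges by $\min\{a_j,1\}$ and $\min\{b_j,1\}$. The rule remains valid on the smaller class. The new pair is rough with $M\equiv1$, hence $S_0=\infty$. This contradicts the previous paragraph, so every pair is admissible.

Finally, if $N=1$, then $K=1$. Apply \eqref{eq:round} finitely many times in each coordinate in turn. The gains add, and passing to the limit gives \eqref{eq:lower}.
\end{proof}

The upper bound given by \eqref{eq:form} exceeds the supremum of $f$ by at most the offset. Hence, for rough pairs and the boxes in \eqref{eq:lower}, its worst-case excess is within a factor $68$ of that of any local one-point rule. This factor is independent of the dimension and of the gauges. The choice $h_{j,0}=x_j-y_j$ achieves it on any prescribed box with nonempty interior.

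Prior knowledge of the size of $f$ does not remove the obstruction. The rule then cannot improve on that knowledge, even for the zero function.

\begin{coro}
Suppose that pair $j$ is not admissible, and let $C>0$. Every local $N$-point rule on $\{f\in\F:|f|\leq C\}$ satisfies $g_0(\vx,\vy)\geq C$ whenever $\vy\leq\vx$ and $y_j<x_j$.
\end{coro}

\begin{proof}
Truncate both gauges of pair $j$ at a level $\epsilon\in(0,C)$. The new pair is rough. It is not admissible, because either its maximum is identically $\epsilon$ or the gauges are unchanged near $0$. The proof of \eqref{eq:round} uses only functions with values in $[v,v+M(h_{k+1})]\subseteq[v,v+\epsilon]$. Starting from a sub-box and $v=0$, we can therefore apply it as long as $v\leq C-\epsilon$. The gains have infinite sum, so $g_0(\vx,\vy)>C-\epsilon$. Let $\epsilon\to0$.
\end{proof}

Two comments on the scope of Theorem \ref{thm:nec} follow. First, the proof uses only ordered pairs $\vy\leq\vx$. It therefore also applies to finite upper bounds that are computed locally and are merely isotone under inclusion of boxes. Isotonicity is the source of the difficulty: for any finite gauges, $f(\vy)+\sum_jb_j(x_j-y_j)$, with $b_j(0)=0$, is a valid upper bound.

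Second, locality cannot be dropped. If $X$ is bounded and the gauges are finite, then $|f-f(\vx_0)|\leq C$ on $X$ for a fixed $\vx_0$ and a known $C$. One obtains a decomposition function, though an uninformative one, by taking $f$ on the diagonal and $f(\vx_0)+C\operatorname{sgn}\sum_j(x_j-y_j)$ elsewhere.

\subsection{Decomposition Functions of Optimal Order}\label{sec:smooth}

With derivative bounds fixed on $X$, the formula of \cite{ymo} is only first-order accurate. For $f(x)=x^2$ on $[-1,1]$ it gives $x^2+2(x-y)$, which overestimates the maximum on $[-w/2,w/2]$ by $2w$. We now show that every order permitted by the smoothness of $f$ can be attained.

Let $s,L>0$ and $r=\lceil s\rceil$. Let $\mathcal{H}^s(L)$ be the class of continuous $f:X\to\R$ whose restrictions $u$ to coordinate lines are $r-1$ times differentiable and satisfy
\begin{equation}\label{eq:holder}
|u^{(r-1)}(t)-u^{(r-1)}(t')|\leq L|t-t'|^{s-r+1}.
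\end{equation}

\begin{thm}\label{thm:order}
There are constants $C,c>0$, depending only on $n$ and $s$, with the following properties.
\begin{enumerate}
\item[1.] For every integer $q\geq4r+4$, the class $\mathcal{H}^s(L)$ has a local $q^n$-point rule such that each $g_f$ is continuous and, for all $\vx,\vy\in X$,
\[
|g_f(\vx,\vy)-g_f^*(\vx,\vy)|\leq CL\sum_{j=1}^n\Big(\frac{|x_j-y_j|}{q}\Big)^s.
\]
\item[2.] Every local $N$-point rule on $\mathcal{H}^s(L)$ satisfies
\[
g_0(\vx,\vy)-g_0^*(\vx,\vy)\geq cL\,(wN^{-1/n})^s
\]
whenever $x_j-y_j=w>0$ for all $j$.
\end{enumerate}
\end{thm}

\begin{proof}
We use the interpolation functionals $P_{I,t}$, the margins $E_{I,t}$ and the constant $\Lambda$ of Proposition \ref{prop:1d} in the Appendix. Let $I_1,\dots,I_n$ be the sides of $\langle\vx,\vy\rangle$. For $\vz$ in this box, define
\begin{align*}
F(\vz)&=(P_{I_1,z_1}\otimes\dots\otimes P_{I_n,z_n})f,\\
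U(\vz)&=F(\vz)+\Lambda^{n-1}\sum_{j=1}^n\operatorname{sgn}(x_j-y_j)E_{I_j,z_j},
\end{align*}
and set $g_f(\vx,\vy)=T_{\vx,\vy}U$. The whole function $U$ is determined by at most $q^n$ values of $f$ in the box, and $g_f(\vx,\vx)=f(\vx)$.

Suppose that the $j$th side changes between intervals $I\subseteq J$, with $z_j\in I$. Apply \eqref{eq:1d} on the coordinate lines through the nodes of the other variables. The absolute values of their weights sum to at most $\Lambda^{n-1}$, so $F(\vz)$ changes by at most
\begin{equation}\label{eq:change}
\Lambda^{n-1}(E_{J,z_j}-E_{I,z_j}).
\end{equation}

To prove monotonicity, increase $x_j$ or decrease $y_j$. By splitting the change at $x_j=y_j$, we may assume that $x_j\geq y_j$ throughout or that $x_j\leq y_j$ throughout. In the first case the side grows and its margin enters $U$ with a plus sign. In the second case the side shrinks and its margin enters with a minus sign. In both cases \eqref{eq:change} shows that $U$ does not decrease on the smaller box. The $j$th operation in $T_{\vx,\vy}$ becomes a supremum over a larger set or an infimum over a smaller one, and the other operations preserve order. Hence $g_f$ does not decrease.

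For the error, shrink the sides to $\{z_j\}$ one at a time. By \eqref{eq:change},
\[
|U(\vz)-f(\vz)|\leq2\Lambda^{n-1}\sum_{j=1}^nE_{I_j,z_j}.
\]
The stated bound follows from Proposition \ref{prop:1d} and the inequality $|T_{\vx,\vy}U-T_{\vx,\vy}f|\leq\sup|U-f|$.

By Proposition \ref{prop:1d}, $F$ is jointly continuous in $(\vx,\vy,\vz)$ when $f$ is a polynomial. The weights are uniformly bounded in sum, so uniform approximation on compact boxes extends this to continuous $f$. The signed margins are continuous as well. Substituting $z_j=y_j+\tau_j(x_j-y_j)$, with $\tau_j\in[0,1]$, shows that $g_f$ is continuous on each of the $2^n$ relatively closed sets on which the weak signs of $x_j-y_j$ are fixed. Hence $g_f$ is continuous.

Part 2 is the standard bump argument of information-based complexity \cite{novak}. Divide the cube into $p^n$ equal subcubes, where $p=\lfloor N^{1/n}\rfloor+1\leq2N^{1/n}$. When the rule is run on $f\equiv0$, the interior of some subcube is unsampled. Rescaling a fixed smooth bump gives $\psi\in\mathcal{H}^s(L)$ supported there, with $\max\psi=c'L(w/p)^s$ and $c'=c'(n,s)>0$. Then $g_0(\vx,\vy)=g_\psi(\vx,\vy)\geq\max\psi$, while $g_0^*=0$.
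\end{proof}

With $q=\lfloor N^{1/n}\rfloor$, the two bounds match on cubes, up to constants, for every $N\geq(4r+4)^n$. The theorem also applies to the components of a flow map for which \eqref{eq:holder} is known. A sample is then one trajectory.

Enclosing a range by the exact range of an interpolant plus a remainder is an idea of Cornelius and Lohner \cite{cl}, developed further in \cite{hky,zchy}. Those works bound the range on a given box. What Theorem \ref{thm:order} adds is exact monotonicity in both corners, on all of $X\times X$, with no loss of order. The remaining optimization concerns an explicit piecewise polynomial and needs no further access to $f$. We do not claim that it is cheap in high dimension.

\section{Conclusion}

We determined which quasi-concave increment bounds allow a decomposition function to be computed deterministically from boundedly many samples in the box spanned by its arguments. The condition is strictly weaker than a one-sided Lipschitz bound, and it is the same for one sample as for any fixed number of adaptive samples. On H\"older classes, additional samples yield continuous decomposition functions of optimal order. Sharp constants, and the corresponding criterion for cones other than orthants, remain to be found.

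\section*{Appendix}

The following result supplies the one-dimensional construction used in Theorem \ref{thm:order}.

\begin{prop}\label{prop:1d}
Let $q\geq4r+4$ be an integer and let $\Lambda=r(2r)^{r-1}$. For every compact interval $I$ and $t\in I$, there are a linear functional $P_{I,t}$ and a number $E_{I,t}$ such that:
\begin{enumerate}
\item[1.] $P_{I,t}u$ is a weighted sum of values of $u$ on a set of at most $q$ points of $I$ that depends only on $I$. The weights sum to $1$, and their absolute values sum to at most $\Lambda$.
\item[2.] $0\leq E_{I,t}\leq C_sL(|I|/q)^s$, where $C_s$ depends only on $s$.
\item[3.] If $t\in I\subseteq J$ and $u$ satisfies \eqref{eq:holder} on $J$, then
\begin{equation}\label{eq:1d}
|P_{J,t}u-P_{I,t}u|\leq E_{J,t}-E_{I,t}.
\end{equation}
\item[4.] $E_{I,t}$, and $P_{I,t}u$ for continuous $u$, are jointly continuous in $t$ and the endpoints of $I$.
\end{enumerate}
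\end{prop}

\begin{proof}
First fix a spacing $\delta>0$. For $i\in\mathbb{Z}$, let $Q_iu$ be the polynomial of degree less than $r$ that interpolates $u$ at $i\delta,\dots,(i+r-1)\delta$. For real $\sigma$, define $Q_\sigma$ by linear interpolation between $Q_{\lfloor\sigma\rfloor}$ and $Q_{\lfloor\sigma\rfloor+1}$.

Let $I=[y,x]$ with $|I|\geq(r+1)\delta$. Let $\sigma_I$ be the point of $[y/\delta+1,\,x/\delta-r]$ nearest to $t/\delta$, and put $e_I=|\sigma_I-t/\delta|\leq r$. For any $\sigma$ in that interval with $|\sigma-t/\delta|\leq r$, the nodes of $Q_{\lfloor\sigma\rfloor}$ and $Q_{\lfloor\sigma\rfloor+1}$ lie in $I$ and within $2r\delta$ of $t$. Each Lagrange weight at $t$ then has absolute value at most $(2r)^{r-1}$. Interpolation reproduces the Taylor polynomial of degree $r-1$ at $t$, and by \eqref{eq:holder} its error at the nodes is at most $L(2r\delta)^s$. So both interpolants satisfy
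\begin{equation}\label{eq:interp}
|Q_iu(t)-u(t)|\leq\epsilon_\delta:=\Lambda L(2r\delta)^s.
\end{equation}

Define
\begin{gather*}
P^\delta_Iu=Q_{\sigma_I}u(t),\qquad E^\delta_I=\epsilon_\delta(A-2e_I),\\
A=\frac{1+2^s(2r+1)}{2^s-1}\geq2r+1.
\end{gather*}
Fix either sign and put $W^\delta_I=E^\delta_I\pm P^\delta_Iu$. We have three inequalities.

\begin{enumerate}
\item[(i)] $\pm u(t)\leq W^\delta_I$. This follows from \eqref{eq:interp} and $E^\delta_I\geq\epsilon_\delta$.
\item[(ii)] $W^\delta_I\leq W^\delta_J$ for $I\subseteq J$. Indeed, $\sigma_J$ lies between $\sigma_I$ and $t/\delta$, so $|\sigma_I-\sigma_J|=e_I-e_J$. By \eqref{eq:interp}, the map $\sigma\mapsto Q_\sigma u(t)$ is $2\epsilon_\delta$-Lipschitz between $\sigma_I$ and $\sigma_J$.
\item[(iii)] $W^\delta_I\leq W^{2\delta}_I$ if $|I|\geq2(r+1)\delta$. Indeed, $|P^{2\delta}_Iu-P^\delta_Iu|\leq(1+2^s)\epsilon_\delta$, while
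\[
E^{2\delta}_I-E^\delta_I\geq\big(2^s(A-2r)-A\big)\epsilon_\delta=(1+2^s)\epsilon_\delta.
\]
\end{enumerate}

Now let $w=|I|>0$. Let $\delta=\delta_I$ be the integer power of $2$ with $w<q\delta\leq2w$, and put $\theta_I=2w/(q\delta)-1\in[0,1)$. Since $w/(2\delta)\geq q/4\geq r+1$, we may define
\begin{align*}
P_{I,t}&=(1-\theta_I)P^\delta_I+\theta_IP^{2\delta}_I,\\
E_{I,t}&=(1-\theta_I)E^\delta_I+\theta_IE^{2\delta}_I.
\end{align*}
For $I=\{t\}$, put $P_{I,t}u=u(t)$ and $E_{I,t}=0$.

All nodes lie in $I\cap\delta\mathbb{Z}$, which has at most $q$ points because $w/\delta<q$. This gives property 1. Property 2 follows from $E_{I,t}\leq A\epsilon_{2\delta}\leq A\Lambda L(8rw/q)^s$.

For property 3 we must show that $W_I=E_{I,t}\pm P_{I,t}u$ satisfies $W_I\leq W_J$. If $I$ is a point, use (i). If $\delta_I=\delta_J$, then $\theta_I\leq\theta_J$, and (ii) and (iii) apply. Otherwise $2\delta_I\leq\delta_J$, and (ii) and (iii) give
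\[
W_I\leq W^{2\delta_I}_I\leq W^{2\delta_I}_J\leq W^{\delta_J}_J\leq W_J.
\]

Finally, for fixed $\delta$ the weights and margins are continuous. As $w$ increases to $q\delta$, we have $\theta_I\to1$. At that width the spacing doubles and $\theta_I=0$, so the definitions match. Continuity at degenerate intervals follows from properties 1 and 2.
\end{proof}

\end{document}
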